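# Conditionally optimal approximation of inverse multi-objective linear programming with bounded modifications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inverse multi-objective linear programming asks for the least modification of $k$ objectives that makes a given feasible point weakly efficient. Naghavi, Foroughi and Zarepisheh reduced it to $k+1$ convex problems and observed that their method fails when the modification of an objective is bounded. We study the bounded problem, with each objective measured in the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm. Suppose that the bounds may be exceeded by a factor $k^\alpha$ and the optimal cost by a factor $k^\beta$, both up to polylogarithmic factors in the input length. We give a randomized polynomial-time algorithm whenever $2\alpha+\beta\ge1$ and $\alpha+2\beta\ge1$. Such an algorithm for any other pair $\alpha,\beta\ge 0$ would make Clique randomized fixed-parameter tractable, and would also solve $N$-variable 3-SAT in randomized time $2^{O(N^{3/4})}$. In the same conditional sense, the optimal approximation exponent of the problem without bounds is $1/3$ for the worst monotone symmetric norm of the row modifications, and $(q-1)/q^2$ for their $\ell_q$ norm with rational $q>1$.

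**Keywords** Multi-objective linear programming · Inverse optimization · Efficiency · Approximation algorithms · Hardness of approximation

## 1 Introduction

Inverse optimization adjusts the data of a model so that an observed decision becomes optimal. It goes back to Burton and Toint [9], and was developed for linear programming by Zhang and Liu [27] and Ahuja and Orlin [3]. With a single linear objective the inverse problem is convex, and it stays convex when the adjustment is bounded or measured in another norm.

With several objectives, optimality is replaced by efficiency. Chan et al. [11] recover the weights of known objectives, Dong and Zeng [13] learn parameters from noisy decisions, and Roland et al. [22] adjust the objectives of combinatorial problems. Naghavi et al. [19] introduced inverse multi-objective linear programming (IMOLP), in which the criteria matrix is changed so that a given point becomes weakly efficient. When the cost is the sum of the norms of the row changes, they proved that changing one objective is enough, so the non-convex problem reduces to a few convex ones.

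Their solution puts the whole correction on one objective, which is unacceptable if each objective is known to within a tolerance. They close with an example in which a bound on the modification invalidates their theorem, and they leave other matrix norms for further study. This paper determines what can be computed in these situations.

Let $k$ be the number of objectives. We allow an algorithm to exceed the bounds by a factor $\kappa$ and the optimal cost by a factor $\lambda$. When all bounds are equal, changing one objective or changing all of them equally achieves any pair with $\kappa\lambda\ge k$. Our main result, Theorem 1, locates the threshold at
$$\kappa\lambda\min\{\kappa,\lambda\}=k .$$
A new randomized algorithm reaches this curve up to logarithmic factors in the input length. It finds the objectives worth changing from the dual multipliers of random linear programs. No polynomial-time algorithm improves on any point of the curve by a power of $k$, assuming Hypothesis H of Sect. 2. That hypothesis holds if Clique is not randomized fixed-parameter tractable, and it also holds if 3-SAT has no randomized $2^{O(N^{3/4})}$-time algorithm.

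The same tools treat other norms. The table lists the optimal exponent of $k$ in the approximation factor. Rows are measured in $\ell_p$ with $p\in\{1,2,\infty\}$, polylogarithmic factors in the input length are ignored, and all lower bounds assume Hypothesis H.

| Problem | Exponent |
|---|---|
| Sum of row norms, bounds respected exactly | $1$ |
| Sum of row norms, bounds and cost relaxed equally | $1/3$ |
| Worst monotone symmetric norm of the row norms, no bounds | $1/3$ |
| $\ell_q$ norm of the row norms, rational $q>1$, no bounds | $(q-1)/q^2$ |

The closest complexity results concern norm maximization over convex sets. Brieden et al. [8] studied it in the oracle model, and Brieden [7] gave evidence against constant-factor approximation for polytopes. Barbarino et al. [4] proved that cone-constrained singular values are NP-hard to compute. Bhattiprolu [6] obtained almost polynomial hardness for the $\ell_2/\ell_1$ ratio on a subspace, assuming that NP has no randomized quasi-polynomial algorithms. These hardness results need weaker assumptions than ours, but they do not identify an exponent. We know of no earlier approximation guarantee or inapproximability bound for IMOLP with bounded modifications. The techniques we borrow are credited where they are used.

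Section 2 fixes notation and the hypothesis. Section 3 recalls IMOLP and introduces the convex subproblem used throughout. Section 4 treats bounded modifications, Sect. 5 treats other norms, and Sect. 6 concludes.

## 2 Preliminaries

Let $C\in\mathbb Q^{k\times n}$ have rows $c_i$, and let $A\in\mathbb Q^{m\times n}$ have rows $a_r$. Consider
$$\min\{Cx\mid Ax\ge b\}.\tag{MOLP($C$)}$$
A feasible point $\hat x$ is *weakly efficient*, written $\hat x\in S_{we}(C)$, if no feasible $x$ satisfies $Cx<C\hat x$ in every component. Let $\hat K$ be the cone generated by the rows $a_r$ active at $\hat x$.

**Lemma 1** [19, Lemma 2] *We have $\hat x\in S_{we}(\hat C)$ if and only if $w\hat C\in\hat K$ for some nonzero $w\ge0$.*

We write $[k]=\{1,\dots,k\}$, $w(J)=\sum_{i\in J}w_i$, and $\mathbf 1_J$ for the indicator vector of $J$. Throughout, $p\in\{1,2,\infty\}$ is fixed, all data are rational, $L$ is the input length, and $\log$ has base two. Randomized algorithms must succeed with probability at least $2/3$. The symbols $\gamma,\gamma_0,\gamma_1,\dots$ denote absolute constants.

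**Definition 1** A *block instance* has $t$ variables $z_1,\dots,z_t\in\{0,1\}^s$ and, for each set of at most three variables, a table of allowed joint values. A *solution* is an assignment allowed by every table.

**Hypothesis H** *No randomized algorithm decides in time $2^{O(s+t^3)}$ whether a block instance has a solution.*

If Hypothesis H fails, then both of the following hold.

1. Cliques of size $t$ in $N$-vertex graphs can be detected in randomized time $2^{O(t^3)}N^{O(1)}$. To see this, let each variable name a vertex.
2. 3-SAT with $N$ variables can be solved in randomized time $2^{O(N^{3/4})}$. To see this, divide the variables into $t=\lceil N^{1/4}\rceil$ blocks of $s=t^3$ bits.

Thus Hypothesis H follows from the randomized form of either FPT $\ne$ W[1] [14] or the Satisfiability Hypothesis, which excludes time $2^{N^{1-\epsilon}}$ for 3-SAT [18]. We do not use the Exponential Time Hypothesis, of which disproofs have recently been announced (see [18]).

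We also need the restricted isometry theorem for random rows of a Hadamard matrix, due in essence to Rudelson and Vershynin [23]. The following is a special case of [15, Theorem 12.31].

**Lemma 2** *Let $\Sigma=\mathbb F_2^{\,d}$, let $\zeta_1,\dots,\zeta_a\in\Sigma$ be independent and uniform, and put $\chi_\sigma=((-1)^{\sigma\cdot\zeta_i})_{i\le a}\in\mathbb R^a$ for $\sigma\in\Sigma$. Suppose that $a\ge\gamma_0\,r\ln^4|\Sigma|$. Then, with probability at least $1-|\Sigma|^{-\ln^3|\Sigma|}$,*
$$\sum_{\sigma\in\mathcal L}\langle v,\chi_\sigma\rangle^2\le2a\|v\|_2^2$$
*for all $v\in\mathbb R^a$ and all $\mathcal L\subseteq\Sigma$ with $|\mathcal L|\le r$.*

## 3 Inverse multi-objective linear programming

Call a matrix $\hat C$ *admissible* if $\hat x\in S_{we}(\hat C)$, and call $(\|c_i-\hat c_i\|_p)_{i\le k}$ its *profile*. The problem of [19] is to find an admissible matrix whose profile has the least sum. We assume from now on that $C$ itself is not admissible.

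For $w,u\in\mathbb R^k_+$ define
$$f(w)=\min_{y\in\hat K}\|wC-y\|_p,\qquad B=\{w\ge0\mid f(w)\le1\},\qquad h(u)=\max_{w\in B}\langle u,w\rangle .$$
The function $f$ is continuous, convex and positively homogeneous. By Lemma 1 it is positive at every nonzero $w\ge0$. Hence $B$ is compact and convex, and $h$ is monotone and sublinear. We abbreviate $h(\mathbf 1_J)$ to $h(J)$.

For nonzero $u\ge0$, consider the following problem in the variables $w$ and $v$:
$$\min\{\|v\|_p\mid wC+v\in\hat K,\ \langle u,w\rangle=1,\ w\ge0\}.\tag{Q$_u$}$$
It is equivalent to a linear or convex quadratic program, so it is solvable in polynomial time. The next lemma is a form of the rank-one principle for the distance to infeasibility [20,21].

**Lemma 3**

*(i) The profile $u$ of any admissible matrix satisfies $h(u)\ge1$.*

*(ii) If $(w,v)$ is optimal for $\mathrm Q_u$, then the rows $\hat c_i=c_i+u_iv$ form an admissible matrix with profile $u/h(u)$.*

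*Proof* (i) Take $w$ from Lemma 1, scaled so that $f(w)=1$. Then $1\le\|w(C-\hat C)\|_p\le\langle u,w\rangle\le h(u)$.

(ii) By homogeneity, $\|v\|_p=\min\{f(w)\mid w\ge0,\ \langle u,w\rangle=1\}=1/h(u)$. Moreover $w\hat C=wC+v\in\hat K$. □

Since $h(u)\le\sum_iu_ih(\{i\})$, Lemma 3 contains the one-objective theorem of [19]. The $k+1$ convex problems solved there are $\mathrm Q_u$ for the unit vectors and for the all-ones vector. Put
$$\rho_1=\frac1{\max_ih(\{i\})},\qquad d^*=\frac1{h([k])}.$$
Thus $\rho_1$ is the optimal value in [19], and $d^*$ is the distance from the convex hull of the rows of $C$ to $\hat K$.

## 4 Bounded modifications

We first formulate the problem and state the main theorem. We then give the algorithm, and finally the instances that match it.

### 4.1 Problem formulation and characteristics

Given $\delta\in\mathbb Q^k_+$, the bounded problem is
$$\rho^*=\min\Big\{\sum_{i=1}^k\|c_i-\hat c_i\|_p\ \Big|\ \hat x\in S_{we}(\hat C),\ \|c_i-\hat c_i\|_p\le\delta_i\ \ (i\in[k])\Big\}.\tag{1}$$
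An unrestricted objective can be given the bound $\|c_i\|_1$, since replacing $c_i$ by zero already yields an admissible matrix. By Lemma 3, Problem (1) is feasible exactly when $h(\delta)\ge1$, which is easy to test. Our guarantees refer to feasible instances.

**Definition 2** A *$(\kappa,\lambda)$-solution* of (1) is an admissible matrix whose profile satisfies $u\le\kappa\delta$ and $\sum_iu_i\le\lambda\rho^*$.

If all bounds equal one, the best change of one objective is a $(\rho^*,1)$-solution, and the best common shift of all objectives is a $(1,k/\rho^*)$-solution. This gives the trade-off $\kappa\lambda=k$ mentioned in the introduction. It can be improved at every point except its two ends.

**Theorem 1** *Fix $\alpha,\beta\ge0$.*

*(i) If $2\alpha+\beta\ge1$ and $\alpha+2\beta\ge1$, then a randomized polynomial-time algorithm finds an $(O(k^\alpha\log^2L),\,O(k^\beta\log^2L))$-solution of (1).*

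*(ii) Otherwise, under Hypothesis H, there is no constant $c$ for which a randomized polynomial-time algorithm finds a $(k^\alpha\log^cL,\,k^\beta\log^cL)$-solution. This holds even when all bounds equal one.*

In particular, under Hypothesis H, an algorithm that respects the bounds cannot approximate the cost within $k^{1-\epsilon}$ for any fixed $\epsilon>0$. The proof of (i) will show that the factor $2k$ is attainable.

### 4.2 Algorithm and a numerical example

By Lemma 3, shifting the objectives in a set $J$ by a common vector requires a shift of length $1/h(J)$ and costs $|J|/h(J)$. We want a short list of sets that competes with every set in both respects.

Consider any nonempty bounded polytope
$$P=\{Fv\mid Gv\le g\}\subseteq\mathbb R^k_+,$$
where $G$ has $M$ rows. Write $h_P(J)=\max_{w\in P}w(J)$, and put
$$\ell=\log(2kM),\qquad \varepsilon=\frac1{48k^3(M+1)}.$$
We identify subsets of $[k]$ with their indicator vectors. The algorithm builds a family $\mathcal F$ of such subsets.

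**Phase I:** Put $[k]$ and all singletons into $\mathcal F$.

**Phase II:** For each $\pi\in\{\frac12,\frac14,\dots\}$ with $\pi\ge1/(2k)$, do the following.

*Step 1:* Draw $\lceil\gamma_1k/\varepsilon^2\rceil$ independent random sets $\xi$, each containing every index independently with probability $\pi$. Add them to $\mathcal F$.

*Step 2:* For each $\xi$, solve $\max\{\langle\xi,Fv\rangle\mid Gv\le g\}$ and record optimal dual multipliers $y_1(\xi),\dots,y_M(\xi)\ge0$. Let $\Lambda$ be the largest of these optimal values, and put $y_0(\xi)=\Lambda-h_P(\xi)$.

*Step 3:* For each $r=0,\dots,M$, order the indices $i$ by increasing score $\sum_\xi y_r(\xi)\xi_i$. Add all initial segments of this order to $\mathcal F$.

The running time is polynomial. To see the idea, suppose that some $w\in P$ has much of its weight on an unknown set $T$. The duality gap at $w$ tends to be larger for samples that avoid $T$. This gap is a nonnegative combination of the multipliers, so some multiplier must favor those samples. It then gives low scores to members of $T$.

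**Theorem 2** *With probability at least $0.99$, the family $\mathcal F$ has the following property. Let $\kappa,\lambda\ge\gamma\ell$ satisfy $\kappa\lambda\min\{\kappa,\lambda\}\ge\gamma\ell k$. Then for every nonempty $T\subseteq[k]$ there is a nonempty $J\in\mathcal F$ with*
$$h_P(J)\ge\frac{h_P(T)}\kappa\qquad\text{and}\qquad\frac{h_P(J)}{|J|}\ge\frac{h_P(T)}{\lambda|T|}.$$

*Proof* Let $\mathsf E$ denote the average over the sample drawn for a given $\pi$. With probability at least $0.99$, the following hold for every $\pi$:

(a) $|\mathsf E\xi_i-\pi|\le\varepsilon$ for all $i$, and $|\mathsf E\xi_i\xi_j-\pi^2|\le\varepsilon$ for all $i\ne j$.

(b) For every $J\subseteq[k]$, at most a fraction $2\varepsilon$ of the sample satisfies $\xi(J)<\pi|J|-\sqrt{2\pi|J|\ln(1/\varepsilon)}$.

(c) Every sampled set has at most $2\max\{\pi k,\gamma_2\ell\}$ elements.

Indeed, the event in (b) has probability at most $\varepsilon$ by the Chernoff bound. For large $\gamma_1$, Hoeffding's inequality and a union bound over at most $(2^k+k^2)(1+\log k)$ events give (a) and (b). The sample size is polynomial in $kM$, so the Chernoff bound gives (c) for large $\gamma_2$.

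Fix $T,\kappa,\lambda$. Put $a=|T|$ and $H=h_P(T)$, and choose $w=Fv$ with $Gv\le g$ and $w(T)=H$. We may assume $H>0$. If the conclusion fails, then
$$h_P(J)<H\max\Big\{\frac1\kappa,\frac{|J|}{\lambda a}\Big\}\qquad\text{for all }J\in\mathcal F.\tag{2}$$
Taking $J=[k]$ gives $\lambda a<k$. Taking a singleton $\{i\}$ with $w_i\ge H/a$ gives $a>\kappa$. Hence $1<\lambda a/\kappa<k/2$, and one of the values of $\pi$ in Phase II satisfies
$$\pi k\le\frac{\lambda a}\kappa<2\pi k.\tag{3}$$
Use the sample for this $\pi$. By (c), its sets have at most $2\lambda a/\kappa$ elements. So (2) gives $\Lambda\le2H/\kappa\le H$. It also gives $w([k])\le kH$.

We first find a multiplier that detects $T$. Put $t_0(\xi)=y_0(\xi)$ and $t_r(\xi)=y_r(\xi)(g-Gv)_r$ for $r\ge1$. By duality,
$$Z(\xi):=\Lambda-\langle\xi,w\rangle=\sum_{r=0}^Mt_r(\xi),\qquad0\le t_r(\xi)\le H.$$
Let $X(\xi)=\sum_{i\in T}w_i(\pi-\xi_i)$, so that $|X|\le H$. By (a),
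$$\mathsf E[XZ]\ge\pi(1-\pi)\sum_{i\in T}w_i^2-\varepsilon H\big(\Lambda+2w([k])\big)\ge\frac{\pi H^2}{2a}-3k\varepsilon H^2.$$
Call $r$ *heavy* if $\mathsf Et_r\ge3k\varepsilon H$. The other indices contribute at most $3k\varepsilon(M+1)H^2$ to $\mathsf E[XZ]$. Since $3k\varepsilon(M+1)=1/(16k^2)\le\pi/(8a)$, we obtain
$$\sum_{r\text{ heavy}}\mathsf E[t_rX]\ge\frac{\pi H^2}{4a},\qquad\text{while}\qquad\sum_r\mathsf Et_r\le\frac{2H}\kappa .$$
So for some heavy $r$, the weighted average $\mathsf E_r[\,\cdot\,]=\mathsf E[t_r\,\cdot\,]/\mathsf Et_r$ satisfies $\mathsf E_rX\ge\pi\kappa H/(8a)$. Define $d_i=1-\mathsf E_r\xi_i/\pi\le1$ and $\theta=\kappa/(16a)<1$. Then
$$\sum_{i\in T}w_id_i\ge2\theta H.\tag{4}$$
The function $t_r$ is a positive multiple of $y_r$. Therefore each set $J_\tau=\{i\mid d_i>\tau\}$ is an initial segment from Step 3.

Next we show that these sets are small. As $r$ is heavy and $t_r\le H$, the event in (b) has $\mathsf E_r$-probability at most $2/(3k)$. For every $J$ it follows that
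$$\pi\sum_{i\in J}d_i=\pi|J|-\mathsf E_r\xi(J)\le\sqrt{2\pi|J|\ln(1/\varepsilon)}+\frac{2\pi|J|}{3k}\le\sqrt{\gamma_3\ell\,\pi|J|}.$$
With $J=J_\tau$ and $\tau>0$, this gives $|J_\tau|\le\gamma_3\ell/(\pi\tau^2)$. Now (4) and (2) yield
$$\theta H\le\sum_iw_i\max\{d_i-\theta,0\}=\int_\theta^1w(J_\tau)\,d\tau\le H\Big(\frac1\kappa+\frac{\gamma_3\ell}{\lambda a\pi\theta}\Big).$$
Divide by $\theta H$, and use $a<k/\lambda$ and (3):
$$1\le\frac{16k}{\kappa^2\lambda}+\frac{512\gamma_3\ell k}{\kappa\lambda^2}\le\frac{16+512\gamma_3}\gamma .$$
This is a contradiction when $\gamma$ is large enough. □

*Proof of Theorem 1(i)* For $p\in\{1,\infty\}$, the set $B$ has a description of the above form and of polynomial size. For $p=2$, replace the Euclidean unit ball in the definition of $B$ by the polyhedral approximation of Ben-Tal and Nemirovski [5]. This gives such a polytope $P$ with $B\subseteq P\subseteq2B$, which affects only constant factors.

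For each $j$, run the algorithm on the projection of this polytope onto the coordinates $\{i\mid\delta_i\ge\delta_j\}$. Solve $\mathrm Q_u$ for the indicator vector $u$ of every nonempty set produced. Also solve it for $u=\min\{\delta,2^l\}$, taken componentwise, for each integer $l$ with $d^*/k\le2^l\le2\sum_i\delta_i$. There are polynomially many such $l$, since $(d^*)^2$ is a positive rational number of polynomial length. We show that one of the resulting matrices meets the guarantee. It then suffices to return the cheapest one that obeys the relaxed bounds, comparing costs to within a constant factor.

Let $u^*$ be an optimal profile and put $\omega=1+\ln k$. We have $d^*\le\rho^*\le\sum_i\delta_i$, where the first inequality follows from $1\le h(u^*)\le\rho^*h([k])$. With $T_\tau=\{i\mid u^*_i>\tau\}$, sublinearity gives
$$1\le h(u^*)\le h\big(\min\{u^*,\rho^*/k\}\big)+\int_{\rho^*/k}^{\rho^*}h(T_\tau)\,d\tau .$$

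Suppose that the first term is at least $1/\omega$. Choose $2^l\in[\rho^*/k,2\rho^*/k]$. Then $u=\min\{\delta,2^l\}$ has $h(u)\ge1/\omega$ and gives an $(\omega,2\omega)$-solution.

Otherwise $h(T_\tau)\ge1/(\omega\tau)$ for some $\tau$. The set $T=T_\tau$ lies in $\{i\mid\delta_i>\tau\}$, and $\tau|T|\le\rho^*$. Apply Theorem 2 to the run on these coordinates, with $\kappa=\gamma\ell k^\alpha$ and $\lambda=\gamma\ell k^\beta$. It gives a set $J\subseteq\{i\mid\delta_i>\tau\}$ with
$$\frac1{h(J)}\le\frac{2\kappa}{h(T)}\le2\kappa\omega\tau,\qquad\frac{|J|}{h(J)}\le\frac{2\lambda|T|}{h(T)}\le2\lambda\omega\rho^* .$$
By Lemma 3 this is a $(2\kappa\omega,2\lambda\omega)$-solution, and $\ell\omega=O(\log^2L)$. □

For $2^l\in[\rho^*,2\rho^*]$ we have $\min\{\delta,2^l\}\ge u^*$. So the same list always contains a $(1,2k)$-solution.

**Example 1** Take the data of [19, Example 1], where $p=2$, the cone $\hat K$ is generated by $(-2,-1)$ and $(-3,-4)$, and
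$$c_1=(-6,-1.5),\qquad c_2=(-3,0.5),\qquad c_3=(2,1.5).$$
Impose the bound $0.8$ on every objective. As computed there, the singletons need shifts of length about $1.34$, $1.79$ and $0.97$, so none is feasible. Shifting all three objectives by $v=(18/73,-48/73)$, of length $d^*=6/\sqrt{73}\approx0.70$, is feasible and costs about $2.11$. Since $\frac{41}{146}c_1+\frac{105}{146}c_3+v=0$, the intermediate set $J=\{1,3\}$ needs the same shift and costs only about $1.40$. Phase II is designed to find such intermediate sets when $k$ is large. □

### 4.3 Hard instances

We turn a block instance into an inverse problem. If the block instance has a solution, a certain set of objectives will have a large value of $h$. If it has none, $h(J)$ will be bounded by a small function of $|J|$.

The construction uses locally consistent distributions in the manner of Sherali and Adams [25], applied to a Gabidulin encoding [16]. Creating a gap by evaluating polynomials at a random point follows the protocol of Aaronson and Wigderson [1] and its use in [2,17].

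Let $\nu$ be the least power of two with $\nu\ge2^ts$. The number $k$ of objectives will be a fixed power of $\nu$. Constants in $O(\cdot)$ may depend on this power and on the other fixed parameters below. By adding dummy variables, we may assume that $t$ exceeds any given constant.

Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge k^{2t+1}s$. Let $\Sigma$ be the space of polynomials over $\mathbb F$ of degree less than $\lceil s/\log|\mathbb F|\rceil$. Then
$$\log|\mathbb F|=O(t^2+t\log s),\qquad s\le\log|\Sigma|\le s+\log|\mathbb F|=o(\nu)\quad(t\to\infty).$$
Embed $\{0,1\}^s$ in $\Sigma$, and let the tables forbid all other values. An assignment is now an element $z\in\Sigma^t$. A *view* is one of the following functions of $z$:
$$z_i\quad(i\in[t]),\qquad g_y(z)=\sum_{i=1}^ty^{2^{i-1}}z_i\quad(y\in\mathbb F),\qquad e_x(z)=(z_1(x),\dots,z_t(x))\quad(x\in\mathbb F).$$
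The map $y\mapsto g_y(z)$ is $\mathbb F_2$-linear. If $y_1,\dots,y_t$ are independent over $\mathbb F_2$, then the matrix $(y_j^{2^{i-1}})_{j,i}$ is invertible. Otherwise a nonzero additive polynomial of degree at most $2^{t-1}$ would vanish on all $2^t$ points of their span.

**Definition 3** A *local system* $\mu$ of order $r\ge3$ assigns to each set $V$ of at most $r$ views a probability distribution on $\{(v(z))_{v\in V}\mid z\in\Sigma^t\}$. These distributions must agree under taking marginals, and values forbidden by a table must have probability zero.

A solution defines a local system consisting of point masses. Conditioning a system of order $r\ge4$ on a value of one view that has positive probability gives a system of order $r-1$.

There are $t+2|\mathbb F|$ views, each with at most $2^s|\mathbb F|^t$ values. They are $\mathbb F_2$-linear in $z$, so their joint values can be listed by linear algebra. Also $t^2\log s=O(t^3+s)$. Hence, for fixed order, we can construct in time $2^{O(s+t^3)}$ a rational matrix $E$ such that the nonzero solutions of
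$$E\mu=0,\qquad\mu\ge0$$
are exactly the positive multiples of local systems.

The following lemma is the source of all our gaps.

**Lemma 4** *Suppose that the block instance has no solution. Let $Y\subseteq\mathbb F$ and $\mathcal L_y\subseteq\Sigma$ $(y\in Y)$ be sets with at most $k$ elements each. Then every local system of order at least four satisfies*
$$\sum_{y\in Y}\mu(g_y\in\mathcal L_y)\le\nu .$$

*Proof* Call $z^*\in\Sigma^t$ a *candidate* if $g_y(z^*)\in\mathcal L_y$ for $t$ elements $y\in Y$ that are independent over $\mathbb F_2$. These $t$ values determine $z^*$, so there are at most $k^{2t}$ candidates.

A candidate $z^*$ violates a table on some set $I$ of at most three variables. The joint distribution of these variables and $e_x$ shows that
$$\mu\big(e_x=e_x(z^*)\big)\le\mu\big(z_i(x)=z_i^*(x)\text{ for all }i\in I\big).$$
The right side is computed from the distribution of $(z_i)_{i\in I}$, which does not depend on $x$ and gives probability zero to $(z^*_i)_{i\in I}$. Distinct elements of $\Sigma$ agree at fewer than $s$ points. So the average of the right side over $x$ is at most $s/|\mathbb F|$. Summing over candidates, we can fix $x$ such that
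$$\mu\big(e_x=e_x(z^*)\text{ for some candidate }z^*\big)\le k^{2t}s/|\mathbb F|\le1/k.\tag{5}$$

Say that $y\in Y$ *matches* $e\in\mathbb F^t$ if $\sum_iy^{2^{i-1}}e_i=\sigma(x)$ for some $\sigma\in\mathcal L_y$. In the joint distribution of $g_y$ and $e_x$, the event $g_y\in\mathcal L_y$ implies that $y$ matches $e_x$. The sum in the lemma is therefore at most the expected number of matches of $e_x$.

If $e$ has more than $2^{t-1}$ matches, then $t$ of them, say $y_1,\dots,y_t$, are independent. Let $\sigma_1,\dots,\sigma_t$ be the corresponding list elements. The equations $g_{y_j}(z^*)=\sigma_j$ define a candidate $z^*$. Evaluating them at $x$ and using invertibility gives $e=e_x(z^*)$. By (5), the expected number of matches is at most $2^{t-1}+|Y|/k\le\nu$. □

We now build three families of instances. The first two correspond to the two inequalities of Theorem 1. The third is needed in Sect. 5.

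**Lemma 5** *Let $\eta$ and $R$ be powers of $\nu$ with fixed positive integer exponents, and let $D\ge1$ be a fixed integer. Consider one of the following cases:*

*(a) $k=\eta^2R$, $a=\eta^2$, and $\psi(j)=2\nu\eta+2j/R$;*

*(b) $k=\eta R^2$, $a=\eta R\ge\nu^4$, and $\psi(j)=2\nu^2(R+j/R)$;*

*(c) $k=(\eta R)^D$, $a=\eta^D$, and $\psi(j)=\eta R\nu(\nu+3)^Dj^{1/q}$, where $\eta R=\eta^q$.*

*In randomized time $2^{O(s+t^3)}$ one can construct a rational linear map $\mu\mapsto w^\mu\in\mathbb R^k$ on local systems of a fixed order, such that $w^\mu([k])=a$ for all $\mu$ and the following hold.*

*(i) If $\mu$ is defined by a solution, then $w^\mu\in\{0,1\}^k$.*

*(ii) If there is no solution, then with probability at least $0.99$ we have $w^\mu(J)\le\psi(|J|)$ for all $\mu$ and $J$.*

*Proof* We treat (a) and (c) together. In case (a), put $D=1$ and let $U_0$ have $\eta$ elements. In case (c), let $U_0$ have one element. Fix $Y\subseteq\mathbb F$ with $|Y|=\eta$. For $j=1,\dots,D$, let $U_j=Y\times[R]\times U_{j-1}$, and choose a uniformly random function $\Gamma_j:\Sigma\times U_{j-1}\to[R]$. Define $T_0(z)=U_0$ and
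$$T_j(z)=\big\{\big(y,\Gamma_j(g_y(z),i),i\big)\ \big|\ y\in Y,\ i\in T_{j-1}(z)\big\}.$$
Membership of a given element in $T_j(z)$ depends on at most $j$ views. For a system $\mu$ of order at least $j+3$, let $w_j^\mu\in[0,1]^{U_j}$ be the vector of membership probabilities. Identify $U_D$ with $[k]$ and put $w^\mu=w_D^\mu$. Then (i) holds.

For $J\subseteq U_j$, let $J_y\subseteq[R]\times U_{j-1}$ be its slice with first coordinate $y$. For $J'\subseteq[R]\times U_{j-1}$, put $J'[\sigma]=\{i\mid(\Gamma_j(\sigma,i),i)\in J'\}$. Conditioning on $g_y$ gives
$$w_j^\mu(J)=\sum_{y\in Y}\sum_\sigma\mu(g_y=\sigma)\,w_{j-1}^{\mu\mid g_y=\sigma}\big(J_y[\sigma]\big),\tag{6}$$
where the inner sum is over values of positive probability. Induction on $j$ gives $w^\mu([k])=\eta^D|U_0|=a$.

Call $\sigma$ *exceptional* for $J'$ if $|J'[\sigma]|>2|J'|/R+\nu$. The number $|J'[\sigma]|$ is a sum of independent indicators with total mean $|J'|/R$. Hence the expectation of $2^{|J'[\sigma]|}$ is at most $2^{2|J'|/R}$, and $\sigma$ is exceptional with probability at most $2^{-\nu}$. These events are independent for different $\sigma$. The probability that some $J'$, at some level, has $k$ exceptional values is thus at most
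$$D\,2^k\big(|\Sigma|2^{-\nu}\big)^k\le D2^{-k}\le0.01 .$$
Assume that this does not happen and that there is no solution. Apply Lemma 4 with $\mathcal L_y$ the set of exceptional values for $J_y$. It shows that the exceptional terms in (6) have total weight at most $\nu$.

In case (a), each $J_y[\sigma]$ has at most $\eta$ elements. Therefore
$$w^\mu(J)\le\sum_y\big(2|J_y|/R+\nu\big)+\nu\eta=\psi(|J|).$$

In case (c), we prove by induction that $w_j^\mu(J)\le Z_j|J|^{1/q}$, where $Z_j=\eta R\nu(\nu+3)^j$. This is immediate if $|J|\le\eta R\nu$, which includes the case $j=0$. Otherwise (6) and concavity give
$$
\begin{aligned}
w_j^\mu(J)&\le Z_{j-1}\Big(\sum_y\big(2|J_y|/R+\nu\big)^{1/q}+\nu|J|^{1/q}\Big)\\
&\le Z_{j-1}\Big(\eta\Big(\frac{3|J|}{\eta R}\Big)^{1/q}+\nu|J|^{1/q}\Big)\le Z_j|J|^{1/q}.
\end{aligned}
$$

It remains to treat (b). Let $Y\subseteq\mathbb F$ be an $\mathbb F_2$-subspace with $R$ elements. Choose $\mathbb F_2$-bases of $Y$ and $\Sigma$, so that both have dot products. Draw the vectors $\chi_\sigma\in\mathbb R^a$ of Lemma 2. Identify $[k]$ with $[a]\times Y$, and for a system of order four define
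$$w^\mu_{i,y'}=\frac1R\sum_{y\in Y}(-1)^{y\cdot y'}\,\mathbb E_\mu\,\chi_{g_y}(i).$$
Since $g_0=0$, the sum over $y'$ is one for each $i$, so $w^\mu([k])=a$. For an assignment $z$, the function $y\mapsto\chi_{g_y(z)}(i)$ is a character of $Y$. Orthogonality of characters gives (i).

Given $J$, define $v_y\in\mathbb R^a$ by $v_y(i)=\sum_{y':(i,y')\in J}(-1)^{y\cdot y'}$. Then $\|v_y\|_1\le|J|$ and
$$w^\mu(J)=\frac1R\sum_y\mathbb E_\mu\langle v_y,\chi_{g_y}\rangle,\qquad\frac1R\sum_y\|v_y\|_2^2=|J|.$$
Lemma 2 applies with $r=a/\nu^4$, because $\ln|\Sigma|=o(\nu)$. When its conclusion holds, each set
$$\mathcal L_y=\{\sigma\mid\langle v_y,\chi_\sigma\rangle>2\nu^2\|v_y\|_2\}$$
has fewer than $r\le k$ elements. If there is no solution, Lemma 4 and the Cauchy–Schwarz inequality give
$$w^\mu(J)\le2\nu^2\sqrt{|J|}+\nu|J|/R\le\psi(|J|),$$
where we used $2\sqrt{|J|}\le R+|J|/R$. □

The next lemma realizes these maps as multi-objective linear programs.

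**Lemma 6** *In each case of Lemma 5, one can construct in randomized time $2^{O(s+t^3)}$ an inverse problem with $k$ objectives and the following properties.*

*(i) If the block instance has a solution, then some admissible matrix has profile at most $\mathbf 1_T$, where $|T|=a$.*

*(ii) If it has none, then with probability at least $0.99$ we have $h(J)\le3\psi(|J|)/a$ for all $J$.*

*Proof* Write $w^\mu=F\mu$. By Hoffman's bound for rational systems [24, Theorem 10.5], we can compute an integer $\Theta$, of length polynomial in the size of $E$ and $F$, with the following property. Every $(w,\mu)\ge0$ that satisfies the equations
$$w-F\mu=0,\qquad E\mu=0$$
up to error $1/\Theta$ in each component is within $\ell_1$-distance $1/k$ of an exact nonnegative solution.

Let $c_i=(1,\Theta\mathbf 1_{\{i\}},0)$. For each coordinate $r$ of $\mu$, let $a_r=(0,F_r,E_r)$, where $F_r$ and $E_r$ are the corresponding columns. Take $b=0$ and $\hat x=0$. All constraints are active, so
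$$f(w)=\min_{\mu\ge0}\big\|\big(w([k]),\ \Theta(w-F\mu),\ \Theta E\mu\big)\big\|_p .$$
In particular $f(w)\ge w([k])$, so $C$ is not admissible.

A solution gives $w^\mu=\mathbf 1_T$ with $|T|=a$. Then $\mathbf 1_T/a\in B$, so $h(T)\ge1$, and Lemma 3 gives (i).

For (ii), let $w\in B$. There is an exact nonnegative solution $(w',\mu')$ with $\|w-w'\|_1\le1/k$, and $w'([k])\le2$. So $w'$ is zero or equals $\tau w^\mu$ for a local system $\mu$ and some $0<\tau\le2/a$. For nonempty $J$, Lemma 5 gives $w(J)\le2\psi(|J|)/a+1/k\le3\psi(|J|)/a$. □

These instances satisfy $\log L=O(s+t^3)$, so $\log L\le\nu$ for large $t$. Their feasible regions can be made bounded by adding the inactive constraints $-1\le x_j\le1$.

*Proof of Theorem 1(ii)* If $2\alpha+\beta<1$, choose rationals $\alpha'>\alpha$ and $\beta'>\beta$ with $2\alpha'+\beta'=1$, and use case (a). Otherwise $\alpha+2\beta<1$. Then choose them with $\alpha'+2\beta'=1$, and use case (b).

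Put $k=\nu^e$, $\eta=k^{\alpha'}$ and $R=k^{\beta'}$, where $e$ is a large fixed multiple of the denominators of $\alpha'$ and $\beta'$. Then $\kappa=k^\alpha\log^cL$ and $\lambda=k^\beta\log^cL$ satisfy
$$\kappa/\eta\le\nu^{-3},\qquad\lambda/R\le\nu^{-3}.$$
Construct the instance of Lemma 6 and set all bounds to one.

If the block instance has a solution, then (1) is feasible and $\rho^*\le a$. With probability at least $2/3$, the supposed algorithm returns an admissible matrix whose profile satisfies
$$\|u\|_\infty\le\kappa,\qquad\|u\|_1\le\lambda a.\tag{7}$$
If there is no solution, then in both cases, with probability at least $0.99$,
$$h(J)\le6\nu^2\Big(\frac1\eta+\frac{|J|}{aR}\Big)\qquad\text{for all }J.$$
Every $u\ge0$ that satisfies (7), even up to a factor two, then has
$$h(u)\le\int_0^{2\kappa}h(\{i\mid u_i>\tau\})\,d\tau\le12\nu^2\Big(\frac\kappa\eta+\frac\lambda R\Big)\le\frac{24}\nu<1 .$$
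By Lemma 3, no admissible matrix has such a profile.

Run the algorithm for its polynomial time bound. Check admissibility of the output by linear programming, and check (7) to within a factor two. This decides the block instance in randomized time $2^{O(s+t^3)}$, contrary to Hypothesis H. □

## 5 Other matrix norms

We now remove the bounds and minimize $\Phi(u)$ over the profiles $u$ of admissible matrices. Here $\Phi$ is a *monotone symmetric norm*, that is, a norm on $\mathbb R^k$ invariant under permutations and sign changes of the coordinates. We assume that the numbers $\varphi(j)=\Phi(\mathbf 1_{[j]})$ can be computed to within a constant factor in polynomial time. The case solved in [19] is $\Phi=\|\cdot\|_1$.

The first theorem shows that one list of matrices serves all these norms at once.

**Theorem 3**

*(i) A randomized polynomial-time algorithm computes a list of admissible matrices that contains an $O(k^{1/3}\log^2L)$-approximate solution for every monotone symmetric norm.*

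*(ii) Assume Hypothesis H, and let $\Phi(u)=\max\{\|u\|_\infty,\ \|u\|_1/\lceil k^{2/3}\rceil\}$. For no constants $\epsilon>0$ and $c$ does a randomized polynomial-time algorithm achieve the ratio $k^{1/3-\epsilon}\log^cL$.*

*Proof* (i) Run the algorithm of Sect. 4.2 on $B$, or on its polyhedral approximation if $p=2$. Solve $\mathrm Q_{\mathbf 1_J}$ for every nonempty $J\in\mathcal F$.

Let $u$ be an optimal profile for $\Phi$, ordered so that $u_1\ge\dots\ge u_k$. Put $T_l=\{i\in[k]\mid2^l\le i<2^{l+1}\}$ for $0\le l\le\log k$. Then
$$u\le\sum_lu_{2^l}\mathbf 1_{T_l},\qquad u_{2^l}\,\varphi(|T_l|)\le\Phi(u).$$
Since $h(u)\ge1$, one of these sets, say $T$, satisfies $\varphi(|T|)/h(T)\le(1+\log k)\Phi(u)$.

Take $J$ from Theorem 2 with $\kappa=\lambda=\gamma\ell k^{1/3}$. The triangle inequality gives $\varphi(|J|)\le(1+|J|/|T|)\varphi(|T|)$. So the matrix obtained from $J$ has cost
$$\frac{\varphi(|J|)}{h(J)}\le\frac{4\kappa\,\varphi(|T|)}{h(T)}\le4\kappa(1+\log k)\Phi(u).$$

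(ii) We may assume $\epsilon<1/3$. Repeat the proof of Theorem 1(ii) with $\alpha=\beta=1/3-\epsilon$ and $\alpha'=\beta'=1/3$. Then $a=k^{2/3}$. If the block instance has a solution, the optimal value for $\Phi$ is at most one, so the supposed algorithm returns a profile satisfying (7). The rest of the proof is unchanged. □

For the $\ell_q$ norms, the $k+1$ convex problems of [19] already give the optimal exponent under Hypothesis H. The upper bound is an application of Hölder's inequality, and the lower bound uses the recursive case (c) of Lemma 5.

**Theorem 4** *Fix a rational $q>1$, and let $\Phi=\|\cdot\|_q$.*

*(i) The cheaper of the best one-objective modification and the best common shift of all objectives is a $k^{(q-1)/q^2}$-approximate solution.*

*(ii) Assume Hypothesis H. For no constants $\epsilon>0$ and $c$ does a randomized polynomial-time algorithm achieve the ratio $k^{(q-1)/q^2-\epsilon}\log^cL$.*

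*Proof* Let $q'=q/(q-1)$. By Lemma 3 and Hölder's inequality, the profile of every admissible matrix satisfies
$$\|u\|_q\ge1\big/\max_{w\in B}\|w\|_{q'}.\tag{8}$$

(i) For $w\in B$ we have $\|w\|_{q'}\le\|w\|_1^{1/q'}\|w\|_\infty^{1/q}\le(d^*)^{-1/q'}\rho_1^{-1/q}$. The optimal value is therefore at least $(d^*)^{1/q'}\rho_1^{1/q}$. The two modifications cost $\rho_1$ and $k^{1/q}d^*$, and
$$\min\{\rho_1,\ k^{1/q}d^*\}\le k^{1/(qq')}(d^*)^{1/q'}\rho_1^{1/q}.$$
Finally, $1/(qq')=(q-1)/q^2$.

(ii) Use case (c) of Lemma 6, in which $a=k^{1/q}$. If the block instance has a solution, the optimal value is at most $a^{1/q}$.

If it has none, put $Z=3\eta R\nu(\nu+3)^D$. With probability at least $0.99$, the $j$-th largest coordinate of every $w\in B$ is at most $Zj^{-1/q'}/a$. Hence $\|w\|_{q'}\le Z(1+\ln k)/a$. By (8), the optimal value is at least $a/(Z(1+\ln k))$.

The ratio of the two bounds is $k^{(q-1)/q^2}/(Z(1+\ln k))$. For large $t$,
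$$Z(1+\ln k)\log^cL\le k^{1/D}\nu^{2D+c+3}.$$
Choose $D\ge4/\epsilon$. Then choose the exponents of $\eta$ and $R$, subject to $\eta R=\eta^q$, so large that the right side is at most $k^{\epsilon/2}$. The supposed algorithm now distinguishes the two cases in time $2^{O(s+t^3)}$, contrary to Hypothesis H. □

For $p=q=2$, Theorem 4 concerns the Frobenius norm and gives the exponent $1/4$. The spectral norm has the same threshold. Indeed, it never exceeds the Frobenius norm. Conversely, suppose that $C+\Delta$ is admissible, and find a corresponding row vector $w$ in Lemma 1 by linear programming. Then $\Delta'=w^{\mathsf T}w\Delta/\|w\|_2^2$ satisfies $w\Delta'=w\Delta$, so $C+\Delta'$ is admissible. The Frobenius norm of $\Delta'$ is at most the spectral norm of $\Delta$.

## 6 Conclusion

Bounds on the modification change the nature of inverse multi-objective linear programming. Without them, the sum of the row changes is minimized exactly by convex programming. With them, feasibility remains easy, but under Hypothesis H the cost cannot be approximated within $k^{1-\epsilon}$. Once the bounds may be exceeded, the dual multipliers of random linear programs reveal which objectives to change. They achieve the trade-off $\kappa\lambda\min\{\kappa,\lambda\}=k$ up to logarithmic factors in the input length, and under the same hypothesis no point of this curve can be improved by a power of $k$.

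Our lower bounds are not NP-hardness results, and we have not shown that these thresholds follow from P $\ne$ NP alone. The sample sizes in the algorithm are polynomial but large, and a practical version would need to reduce them.
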